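# Near-Optimal Reinforcement Learning without the Markov Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Kearns and Singh proved that near-optimal return can be achieved in an unknown Markov decision process in polynomial time. We remove the assumption that the environment is Markov. Payoffs and transitions may depend on the whole history, on hidden variables, or on an opponent whose moves are never seen. The learner competes with the best return that a policy can guarantee, which in a Markov decision process is the usual benchmark. For N states, k actions and mixing or horizon time T, our algorithm needs Õ(N³kT³/ε²) actions in the undiscounted case and Õ(N³kT⁵/ε²) in the discounted case. Its computation is nearly linear in the number of actions. The exponent of 1/ε is optimal. To our knowledge, the best previous exponent in this generality was 3, even with resets.

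## 1 Introduction

A reinforcement learning agent must find out how its environment works while it is being judged on the payoffs it collects. Kearns and Singh (2002) showed that both can be done in polynomial time, along a single trajectory, in any Markov decision process (MDP). In the undiscounted case their E³ algorithm takes Õ(N⁵T⁵/ε⁶) actions. Much later work has reduced such bounds (Strehl et al., 2006; Jaksch et al., 2010), and the leading terms for MDPs are now optimal up to logarithms (Boone & Zhang, 2024; Zamir et al., 2026).

These results assume that an action taken in a given state always has the same distribution of outcomes. The assumption fails when the state omits a relevant variable, when the environment drifts, or when another agent is present. An action may then look excellent until the learner stops testing it, and be poor afterwards.

Less is known in that situation. Brafman and Tennenholtz (2002) extended the guarantee of E³ to stochastic games, and Wei et al. (2017) and Xie et al. (2020) proved regret bounds. All three assume that the opponent's moves are observed, so there is still a fixed model to estimate. For unobserved moves, Tian et al. (2021) obtained regret of order K^{2/3} against the value of the game over K episodes, and left the optimal rate open. Their rate corresponds to 1/ε³ episodes. Liu et al. (2026) strengthened the benchmark and adapted to benign opponents, with the same worst-case exponent. Appel and Kosoy (2025) obtained square-root regret for episodic robust MDPs, where the adversary moves after seeing the action, but without an efficient algorithm. Dong et al. (2022) treat general environments without resets, with a different benchmark and a slower rate.

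We give an efficient algorithm with the optimal rate 1/ε² in an arbitrary environment. It needs no resets, no model of the opponent, and no knowledge of the optimal return. It also gives √K regret for the problem of Tian et al.

Two caveats apply. First, we do not claim that our powers of N and T are optimal. Smaller powers are known for true MDPs, and the 1/ε³ bounds are smaller at coarse accuracy. Second, the exponent of 1/ε refers to fixed T. For the exact long-run average we also prove a 1/ε² bound, but with exponential computation.

Section 2 defines the model, and Sections 3 and 4 define the two benchmarks. Section 5 states and proves the main theorem. Section 6 removes some simplifying assumptions, Section 7 gives two extensions, and Section 8 lists open problems.

## 2 Preliminaries and Definitions

There are N states and k actions. Payoffs lie in [0,1] until Section 6. A **law** P assigns to each action a a distribution $P^a$ of a pair (r, i′), consisting of a payoff and a next state.

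**Definition 1** *An* **environment** *operates as follows. At step t the learner sees the state $s_t$. The environment fixes a law $P_t$, which the learner never sees. The learner draws an action $a_t$ using fresh randomness, and observes $(r_t,s_{t+1})\sim P_t^{a_t}$.*

The law $P_t$ may depend on everything that has happened, including the environment's private variables and the learner's past coin flips. We write $\mathcal F_t$ for all of this information, together with $P_t$.

**Definition 2** *An* **envelope** *of a run of n steps assigns to each state i a nonempty set of laws $\mathcal P(i)$, such that $P_t\in\mathcal P(s_t)$ for all t ≤ n.*

An MDP has an envelope with one law per state. In a stochastic game (Shapley, 1953), we may take the laws induced by the opponent's mixed moves. Envelopes are the state-wise uncertainty sets of robust MDPs (Wiesemann et al., 2013), except that the learner is not told them.

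Our guarantees hold for all envelopes of the run at once. In particular, one may use in hindsight only the laws that actually occurred, in the spirit of Liu et al. (2026).

A **policy** π assigns a distribution π(·|i) over actions to each state. We write $\mathbf E_{P}^{\pi(i)}$ for expectation when a ∼ π(·|i) and $(r,i')\sim P^a$. The notation Õ hides powers of logarithms of the parameters, including 1/δ. Computation is counted in arithmetic operations.

## 3 The Undiscounted Case and Guaranteed Returns

**Definition 3** *Fix an envelope. The* **guaranteed total payoff** *of π over u steps is given by $W_0^\pi=0$ and*
$$W^\pi_{u}(i)=\inf_{P\in\mathcal P(i)}\mathbf E_P^{\pi(i)}\big[r+W^\pi_{u-1}(i')\big].$$
*For a positive integer T, the* **best return guaranteed from time T on** *is*
$$\mathrm{opt}_T=\sup_\pi\ \inf_{u\ge T}\ \min_i\ W_u^\pi(i)/u .$$

Kearns and Singh compete with $\mathrm{opt}(\Pi_M^{T,\epsilon})$, the best asymptotic return among policies whose ε-return mixing time is at most T. In a multichain MDP, that return is taken from the worst start state. Our benchmark covers theirs.

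**Lemma 1** *In an MDP M, $\mathrm{opt}_T\ge \mathrm{opt}(\Pi_M^{T,\epsilon})-\epsilon$ for every ε.*

**Proof:** Suppose π has ε-return mixing time at most T. By definition, $W_u^\pi(i)/u$ is then within ε of its asymptotic return from i, for all i and all u ≥ T. □

## 4 The Discounted Case and Guaranteed Values

Let 0 ≤ γ < 1, and let T = 1/(1−γ) be the horizon time.

**Definition 4** *The* **optimal guaranteed value** *of an envelope is the unique solution of*
$$V^*(i)=\max_{\pi}\ \inf_{P\in\mathcal P(i)}\mathbf E_P^{\pi(i)}\big[r+\gamma V^*(i')\big].$$

The right side is a monotone γ-contraction, and 0 ≤ V\* ≤ T. The maximum is attained, since the infimum is continuous in π(·|i). In an MDP, V\* is the usual optimal value function. The next lemma shows that it remains a strong benchmark when the learner sees only a summary of a much larger state.

**Lemma 2** *Suppose the states of a finite MDP M are divided into N groups, and the learner sees only the group. Suppose that for each action a, the optimal action value $Q_M^*(\cdot,a)$ varies by at most ζ within each group. Let $\mathcal P(i)$ consist of the laws induced by the members of group i. Then $V^*(i)\ge V_M^*(z)-\zeta T$ for every member z of i.*

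**Proof:** Let f(i) be the largest value of $V_M^*$ in group i, and let a be an optimal action at a state attaining it. From any member z of i, action a gives $\mathbf E[r+\gamma f(i')]\ge Q_M^*(z,a)\ge f(i)-\zeta$. So the operator of Definition 4 does not decrease f − ζT. Iterating the operator gives V\* ≥ f − ζT. □

The discounted algorithm of Kearns and Singh halts and outputs a policy. A general environment can defeat this by changing its behavior when training ends. We therefore bound the discounted returns that the learner actually receives,
$$G_t=\sum_{u=t}^n\gamma^{u-t}r_u ,$$
and derive a halting statement for MDPs as a consequence.

## 5 Main Theorem

**Theorem 3** *(Main Theorem) Let 0 < ε, δ < 1. There are algorithms, taking inputs N, k, T, δ and the number of steps n, with the following properties in every environment.*

- *(Undiscounted case) If n is at least a threshold of order Õ(N³kT³/ε²), then with probability at least 1−δ, for every envelope of the run,*
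$$\frac1n\sum_{t=1}^n r_t\ \ge\ \mathrm{opt}_T-\epsilon .$$

- *(Discounted case) If n is at least a threshold of order Õ(N³kT⁵/ε²), then with probability at least 1−δ, for every envelope of the run,*
$$\frac1n\sum_{t=1}^n G_t\ \ge\ \frac1n\sum_{t=1}^n V^*(s_t)-\epsilon .$$

*In both cases the total computation is O(n(k + log n)).*

The exponent of 1/ε cannot be lowered. The case N = T = 1 includes the k-armed bandit problem, whose minimax regret is Ω(√(kn)) (Auer et al., 2002).

Both parts of the Kearns–Singh theorem follow. In an MDP, the first part with accuracy ε/2 and Lemma 1 give return at least $\mathrm{opt}(\Pi_M^{T,\epsilon/2})-\epsilon$. Their algorithm likewise uses the ε/2-return mixing time.

For their discounted statement, use the second part with accuracy εδ/2 and failure probability εδ/(2T). Halt just before a uniformly random step t ≤ n, and output the learner's program and memory as a history-dependent policy $\hat\pi$. In an MDP, $V^*(s_t)-V^{\hat\pi}(s_t)$ is nonnegative. Its mean is at most εδ, because $V^{\hat\pi}(s_t)\ge\mathbf E[G_t\mid\mathcal F_t]$. By Markov's inequality, it is at most ε with probability at least 1−δ.

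### 5.1 High-Level Sketch

Each state is staffed by *guards*. A guard claims that the state is worth a certain amount, its *level*, and runs its own bandit algorithm. The highest guard chooses the action, and its level serves as the value estimate for the state. It is charged its level minus what it delivers: the payoff plus the estimated value of the next state. A guard that exceeds its budget is dismissed. The learner's shortfall against its own estimates is therefore controlled by the sum of all budgets.

Running a bandit algorithm at each state on estimated values is the idea of V-learning (Bai et al., 2020; Tian et al., 2021). Lowering an estimate after a failed test is as in Delayed Q-learning (Strehl et al., 2006). Awarding control to the highest solvent bidder appears in Baum (1999). What is new is the rule for placing the guards.

Ignore all parameters except n and an accuracy σ. A guard slightly below the true value, by about σ, can survive on a budget of about 1/σ. Posting a guard at every multiple of σ thus costs 1/σ², and the inaccuracy costs nσ. This gives the known rate n^{2/3}.

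We instead post guards at only a few levels, at every dyadic accuracy σ. Time is cut into epochs of length about √n/σ. For each epoch we record how low each state's estimate fell. In later epochs we post guards just above the lowest few records. This costs about 1/σ per epoch, or √n in all.

An estimate may now fall too far. But the first state to do so in an epoch leaves a record close to its true value, and is protected from then on. So only a bounded number of epochs go wrong, and each costs about σ·√n/σ = √n.

### 5.2 A Common Form for the Two Cases

**Definition 5** *A* **terminating process** *is an environment with S states, which we call* **positions***, in which each step also produces an observed continuation factor $g_t\in[0,1]$. Write $x_t$ for the position at step t, and $\mathbf E_t^a$ for expectation over $(r,g,x')\sim P_t^a$. The learner knows an integer H and a function ω on positions, with 1 ≤ ω ≤ H, such that for all t and a,*
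$$\mathbf E_t^a[g\,\omega(x')]\le\omega(x_t)-1. \tag{1}$$

One should think of ω(x) as the expected time remaining at x.

**Definition 6** *A* **certificate** *for a run is a pair (θ, π), with 0 ≤ θ ≤ ω, such that for all t ≤ n,*
$$\sum_a\pi(a|x_t)\,\mathbf E_t^a[r+g\,\theta(x')]\ge\theta(x_t). \tag{2}$$
*Put $g_0=0$. The run is* **balanced** *if every interval I of steps satisfies*
$$\sum_{t\in I}(1-g_{t-1})\,\omega(x_t)\le 2|I|+3H. \tag{3}$$

For n ≥ 2, set
$$L=\ln(3nk/\delta),\qquad J=\lceil\log_2 n\rceil,\qquad R=JS,\qquad D=\big\lceil\sqrt{nSkH^3L}\,\big\rceil .$$

**Proposition 4** *There is an algorithm for terminating processes such that, with probability at least 1−δ/3, if the run is balanced then every certificate satisfies*
$$\sum_{t=1}^n r_t\ \ge\ \sum_{t=1}^n(1-g_{t-1})\,\theta(x_t)-64JRD. \tag{4}$$
*If n ≥ JRD, its total computation is O(n(k + log n)).*

The next three subsections describe this algorithm and prove the lemmas behind the proposition.

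### 5.3 The Guard Lemma

**Definition 7** *A* **guard** *has a position, a level ℓ, a slack σ ∈ (0, 1/4], and a budget B = 13kH²L/σ. At each step t at which it acts, it chooses $a_t$ and receives a label $y_t\in[0,2H]$. Its* **debt** *is the sum of $\ell-y_t$ over those steps. It is* **dismissed** *as soon as its debt exceeds B.*

A guard chooses actions by exponential weights with implicit exploration (Neu, 2015). Let η = σ/(3kH), and let $z_t=1-y_t/(2H)$. The guard plays a with probability $p_t(a)$ proportional to $\exp(-\eta\sum_u\hat z_u(a))$. The sum is over its own earlier steps, and
$$\hat z_t(a)=\frac{z_t\,\mathbf 1\{a_t=a\}}{p_t(a)+\eta}.$$

At most one guard acts at each step, and which one acts is determined by $\mathcal F_t$. Write $\bar y_t(a)=\mathbf E[y_t\mid\mathcal F_t,a_t=a]$.

**Lemma 5** *(Guard Lemma) With probability at least 1−δ/3, the following holds for every guard and every distribution q over actions. If the guard is dismissed, then at some step t at which it acted,*
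$$\sum_a q(a)\,\bar y_t(a)<\ell+\sigma .$$

**Proof:** We follow Neu's analysis. Let $\bar z_t(a)=1-\bar y_t(a)/(2H)$, and let $w=\eta z_t\mathbf 1\{a_t=a\}/p_t(a)$. Since $z_t\le1$, we have $\eta\hat z_t(a)\le w/(1+w)\le\ln(1+w)$. Therefore
$$\mathbf E[\exp(\eta\hat z_t(a))\mid\mathcal F_t]\le1+\eta\bar z_t(a)\le\exp(\eta\bar z_t(a)).$$

Fix an action a and a step $t_0$, and consider the guard, if any, that first acts at $t_0$. By the maximal inequality for nonnegative supermartingales, except with probability exp(−L),
$$\sum_t\hat z_t(a)\le\sum_t\bar z_t(a)+L/\eta \tag{5}$$
over every initial segment of that guard's steps. A union bound over the nk choices gives (5) for all guards and actions, with probability at least 1−δ/3.

Now consider the first u steps of a guard. The standard bound for exponential weights with nonnegative losses gives, for every a,
$$\sum_t\sum_b p_t(b)\hat z_t(b)\le\sum_t\hat z_t(a)+\frac{\ln k}{\eta}+\frac\eta2\sum_t\sum_b p_t(b)\hat z_t(b)^2 .$$
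By the definition of $\hat z_t$,
$$z_t=\sum_b(p_t(b)+\eta)\hat z_t(b)\qquad\text{and}\qquad p_t(b)\hat z_t(b)^2\le\hat z_t(b).$$
Combining these facts with (5) and ln k ≤ L yields
$$\sum_t\big(z_t-\bar z_t(a)\big)\le\frac{2L}\eta+\frac32\eta k\Big(u+\frac L\eta\Big).$$
Multiplying by 2H, we get
$$\sum_t\big(\bar y_t(a)-y_t\big)\le\frac{12kH^2L}{\sigma}+\sigma u+3kHL\le B+\sigma u .$$

Average this inequality over a ∼ q. If $\sum_a q(a)\bar y_t(a)\ge\ell+\sigma$ at all u steps, it follows that the debt is at most B. □

### 5.4 The Algorithm and Its Debts

For j = 1, …, J, let $c_j=2^{-j}$. Divide the n steps into consecutive **j-epochs** of length $2^jD$, the last of which may be shorter. For j > 1, each j-epoch is a union of (j−1)-epochs.

Let $V_t(x)$ be the highest level of a guard present at x during step t, truncated at H. If no guard is present, let $V_t(x)=0$.

**The Record Algorithm:**

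- (Initialization) There are no guards and no records.
- (Posting) At the start of each j-epoch, for each position x, take the R lowest j-records of x, counted with multiplicity. Take all of them if there are fewer than R. For each such record b, post 2H new guards at x, with slack $c_j/2$ and levels
$$b+u\,c_j/2,\qquad u=1,\dots,2H.$$
- (Acting) At step t, a guard of highest level at $x_t$ acts and receives the label
$$y_t=r_t+g_tV_t(x_{t+1}).$$
It is removed if it is dismissed. If there is no guard at $x_t$, any action is taken.
- (Recording) At the end of each j-epoch, the guards posted for it are removed. For each x, the minimum of $V_t(x)$ over the epoch becomes a new j-record of x.

The first property of the algorithm holds on every run.

**Lemma 6** $\displaystyle\ \sum_{t=1}^n r_t\ge\sum_{t=1}^n(1-g_{t-1})V_t(x_t)-55JRD.$

**Proof:** Consider the steps at which a given guard acts. At each of them $V_t(x_t)\le\ell$. Before the last of them its debt is at most B, and at the last we have $V_t(x_t)-y_t\le H$. So these steps contribute at most B + H to $\sum_t(V_t(x_t)-y_t)$. A step with no guard, with $y_t$ defined by the same formula, contributes at most zero.

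Next, $V_t(x_{t+1})-V_{t+1}(x_{t+1})$ is at most H, and is positive only if some guard is removed between the two steps. Hence
$$\sum_{t=1}^n\big[V_t(x_t)-r_t-g_tV_{t+1}(x_{t+1})\big]\le\sum_{\text{guards}}(B+2H). \tag{6}$$

No guards are posted for the first j-epoch. So at most $2HRS\cdot n/(2^jD)$ guards are posted for j-epochs, and each has $B+2H\le27\cdot2^jkH^2L$. The right side of (6) is therefore at most
$$54JR\cdot nSkH^3L/D\le54JRD.$$

The left side of (6) equals
$$\sum_t(1-g_{t-1})V_t(x_t)-\sum_t r_t-g_nV_{n+1}(x_{n+1}).$$
Since $V_{n+1}\le H\le D$, the lemma follows. □

### 5.5 The "First Offender" Lemma

It remains to show that the estimates are seldom much too low. Fix a certificate (θ, π), and let
$$v_t=\max_x\frac{\theta(x)-V_t(x)}{\omega(x)} .$$
Note that $v_t\le1$. Call a j-epoch **bad** if $v_t>c_j$ at one of its steps.

**Lemma 7** *(First Offender Lemma) On the event of Lemma 5, for every certificate and every j ≤ J, at most jS of the j-epochs are bad.*

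**Proof:** We use induction on j. Call a j-epoch *very bad* if $v_t>2c_j$ at one of its steps. For j = 1 there are none. For j > 1, each contains a bad (j−1)-epoch. In either case there are at most (j−1)S very bad j-epochs, which is fewer than R.

Put $\lambda(x)=\theta(x)-c_j\omega(x)$. Consider a j-epoch that is bad but not very bad. At its first step t with $v_t>c_j$, choose a position x with $V_t(x)<\lambda(x)$, and call x the *first offender* of the epoch. It suffices to show that no position is first offender twice.

Suppose x is the first offender of an epoch E and of a later epoch E′. Since E is not very bad, the record of x from E lies in the interval
$$Z=\big[\lambda(x)-c_j\omega(x),\ \lambda(x)\big).$$
Every j-record of x below Z comes from a very bad epoch, so there are fewer than R such records. Hence one of the records b used at the start of E′ lies in Z.

We have $0<\lambda(x)-b\le c_jH$. So one of the 2H guards posted above b has a level ℓ with
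$$\lambda(x)\le\ell\le\lambda(x)+c_j/2 .$$
While this guard is present, the estimate at x is at least min(H, ℓ) ≥ λ(x). Let t′ be the first step of E′ with $v_{t'}>c_j$. Since $V_{t'}(x)<\lambda(x)$, the guard was dismissed before t′.

At every step t at which it acted, we therefore had $v_t\le c_j$. That is, $V_t\ge\theta-c_j\omega$ at all positions. By (1) and (2),
$$
\begin{aligned}
\sum_a\pi(a|x)\,\bar y_t(a)&\ge\sum_a\pi(a|x)\,\mathbf E_t^a\big[r+g\,\theta(x')-c_j\,g\,\omega(x')\big]\\
&\ge\theta(x)-c_j(\omega(x)-1)\\
&=\lambda(x)+c_j\ \ge\ \ell+c_j/2 .
\end{aligned}
$$
The guard's slack is $c_j/2$, so its dismissal contradicts Lemma 5. □

The event of Lemma 5 does not involve the certificate. This is why the certificate, and hence the envelope, may be chosen after the run.

### 5.6 Putting the Pieces Together

**Proof of Proposition 4:** Assume the event of Lemma 5, and suppose the run is balanced. If $c_j<v_t\le2c_j$, then the epochs containing t at scales j, …, J are all bad. Since $c_j+\dots+c_J+c_J=2c_j$, every step satisfies
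$$v_t\le c_J+\sum_{j=1}^Jc_j\,\mathbf 1\{t\text{ lies in a bad }j\text{-epoch}\}.$$

Multiply by $(1-g_{t-1})\omega(x_t)$ and sum over t, using (3). The first term contributes at most $c_J(2n+3H)\le5D$. Each bad j-epoch contributes at most $c_j(2\cdot2^jD+3H)\le4D$. By Lemma 7 there are at most R bad epochs at each scale. Thus
$$\sum_t(1-g_{t-1})\big(\theta(x_t)-V_t(x_t)\big)\le9JRD .$$
Together with Lemma 6, this proves (4).

For the computation, n ≥ JRD and D² ≥ nSH imply D ≥ JRSH. The total number of guards is then at most 2HRSn/D = O(n). Keep the guards of each position in a search tree ordered by level. Posting a guard, removing one, and taking a step each cost O(k + log n).

An estimate changes only at a dismissal, which affects one position, or at one of at most n/D epoch boundaries. So maintaining the running minima costs O(nJ). Finally, there are at most Sn/D records from complete epochs, and each is inserted into a list of the R lowest in time O(R). □

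**Proof of Theorem 3, discounted case:** Let the positions be the states, with $g_t=\gamma$ for t ≥ 1, ω = T and H = ⌈T⌉. Then (1) holds with equality, and every run is balanced. For any envelope, V\* and a maximizing policy in Definition 4 form a certificate. So (4) gives
$$T\sum_t r_t\ge\sum_tV^*(s_t)-64TJRD .$$
Also,
$$\sum_tG_t=T\sum_u(1-\gamma^u)r_u\ge T\sum_ur_u-T^2 .$$

The average shortfall is therefore at most (64TJRD + T²)/n = Õ(√(N³kT⁵/n)). This is at most ε beyond the stated threshold, and in that range n ≥ JRD. □

**Proof of Theorem 3, undiscounted case:** The learner cuts its trajectory into blocks with a random clock. The environment is not reset. Let m = ⌈L⌉. At each step the clock *ticks* independently with probability 1/T, and a block ends with its m-th tick.

A position is a pair (i, p), where i is the state and p ∈ {1, …, m} is the number of ticks left in the block. Put $g_t=0$ at the last step of a block, and $g_t=1$ otherwise. With ω(i,p) = pT, condition (1) holds with equality. Here S = Nm and H = mT.

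Fix an envelope and a policy π, and let $\rho=\inf_{u\ge T}\min_iW_u^\pi(i)/u$. Let $\tau_p$ be the number of steps needed for p ticks, with $\tau_0=0$, and define
$$\theta(i,p)=\mathbf E\,W^\pi_{\tau_p}(i)\le pT .$$
For every $P\in\mathcal P(i)$ and u ≥ 1, we have $W_u^\pi(i)\le\mathbf E_P^{\pi(i)}[r+W^\pi_{u-1}(i')]$. The variable $\tau_p-1$ is distributed as $\tau_{p-1}$ with probability 1/T, and as $\tau_p$ otherwise. Averaging the inequality over $u=\tau_p$ therefore gives (2), so (θ, π) is a certificate.

We need three facts about the clock. The number X of ticks in an interval I has mean μ = |I|/T, and $\mathbf E\exp(X)\le\exp((e-1)\mu)$.

1. *The run is balanced.* We have Pr[X > 2μ + 2L] ≤ exp(−2L). So with probability at least 1−δ/3, no interval has X > 2μ + 2L. At most 1 + X/m blocks begin in I, so the left side of (3) is at most H + TX ≤ 2|I| + 3H.

2. *There are enough blocks.* By the Chernoff bound, with probability at least 1−δ/3 the run has at least $n/T-\sqrt{2nL/T}$ ticks. The number K of blocks begun then satisfies $KH\ge n-\sqrt{2nTL}$.

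3. *Short blocks are rare.* We have $\Pr[\tau_m<T]\le\exp(e-1-m)\le2/n$. Hence, for every i,
$$\theta(i,m)\ge\rho\,\mathbf E[\tau_m\mathbf 1\{\tau_m\ge T\}]\ge H(\rho-2/n).$$

The sum on the right of (4) has one nonnegative term $\theta(s_t,m)$ for each block. By the last two facts it is at least $n\rho-2-\sqrt{2nTL}$. None of the events we have used depends on π or on the envelope. Taking the supremum over π, we conclude that with probability at least 1−δ,
$$\sum_t r_t\ge n\cdot\mathrm{opt}_T-2-\sqrt{2nTL}-64JRD=n\cdot\mathrm{opt}_T-\tilde O\big(\sqrt{N^3kT^3n}\big). \tag{7}$$
The error is at most εn beyond the stated threshold, and in that range n ≥ JRD. □

## 6 Eliminating Bounded Payoffs and Knowledge of the Mixing Time

Kearns and Singh assume only that payoffs have mean in $[0,R_{max}]$ and variance at most $Var_{max}$. Suppose this holds for every law that can occur and every law in the envelope. Clip each payoff to $[-b,R_{max}+b]$, where $b=Var_{max}/(\epsilon\delta)$. Since $\max(z-b,0)\le z^2/(4b)$, clipping changes a payoff by at most εδ/4 in expected absolute value.

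Thus $\mathrm{opt}_T$ changes by at most ε/4. By Markov's inequality, so does the actual return, with probability at least 1−δ. Rescale the clipped payoffs to [0,1], and apply Theorem 3 with accuracy $\min\{1/2,\ \epsilon/(2R_{max}+4b)\}$. The guarantee then holds with probability at least 1−2δ, and the bounds are polynomial in all the parameters. The discounted case is the same, with b multiplied by T.

In the undiscounted case, T need not be known. Since $\mathrm{opt}_T$ is nondecreasing in T, we may run the algorithm with the value $\lceil n^{1/6}\rceil$. By (7), its return is within $\tilde O(\sqrt{N^3k}\,n^{-1/4})$ of $\mathrm{opt}_T$ or better, simultaneously for all $T\le n^{1/6}$.

Both reductions keep the bounds polynomial, but increase the exponent of 1/ε.

## 7 Episodic Games and Long-Run Averages

Tian et al. (2021) consider K episodes of a Markov game with horizon T and N states per stage. The learner has k actions. The opponent is arbitrary, and its moves are not observed. Regret is the sum of the minimax values of the start states, minus the total payoff.

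**Corollary 8** *In this setting the Record Algorithm has regret Õ(√(N³kT⁷K)) with probability at least 1−δ.*

**Proof:** Let the positions be the pairs (i, h) of a state and a stage. Put ω(i,h) = T−h+1, with $g_t=0$ at the last stage and $g_t=1$ otherwise. Then (1) and (3) hold. The minimax value function and a minimax policy form a certificate. Apply Proposition 4 with S = NT, H = T and n = KT. □

Our second extension concerns the exact long-run average. Say that an envelope **guarantees ρ with span H** if there are a policy π and a function h with values in [0,H] such that
$$\mathbf E_P^{\pi(i)}[r+h(i')]\ge\rho+h(i)\qquad\text{for all }i\text{ and all }P\in\mathcal P(i).$$
In an MDP, this holds whenever some policy has constant gain ρ and bias span at most H. The proof below combines guards with the balanced-point elimination that Chen, Li and Yannakakis (2024) introduced for finding fixed points.

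**Theorem 9** *There is an algorithm, taking inputs N, k, ε, δ, n, ρ ∈ [0,1] and an integer H ≥ 1, with the following property. If n is at least a threshold of order Õ(N³kH²/ε²), then with probability at least 1−δ its average payoff is at least ρ−ε whenever some envelope of the run guarantees ρ with span H. Its computation is exponential in N.*

**Proof:** Let σ = ε/4. The algorithm keeps a set C of candidates. Initially C consists of all vectors in $[0,H]^N$ whose entries are multiples of σ. If C ever becomes empty, the algorithm acts arbitrarily.

At the start of each round, it finds a minimizer w of
$$F(w)=\frac1{|C|}\sum_{f\in C}\max_i\big(f(i)-w(i)\big)+\frac1N\sum_iw(i).$$
A minimizer exists because F is convex, piecewise linear and bounded below.

Let $C_i$ be the set of candidates f for which i maximizes f − w. Lowering w(i) slightly changes F at rate $|C_i|/|C|-1/N$, so $|C_i|\ge|C|/N$. Any $f\in C_i$ shows that w(i) − w(i′) ≤ f(i) − f(i′) ≤ H for all i′. After adding a constant, we may therefore assume 0 ≤ w ≤ H.

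The algorithm posts one new guard at each state i, with slack σ and level w(i) + ρ − 2σ. The labels are $y_t=r_t+w(s_{t+1})$. When the guard at some state i is dismissed, the algorithm deletes $C_i$ from C, removes all guards, and begins a new round.

Assume the event of Lemma 5. Let f\* be h rounded down to multiples of σ. If $f^*\in C_i$, then w(i′) − w(i) ≥ f\*(i′) − f\*(i) for all i′. So for every $P\in\mathcal P(i)$,
$$\mathbf E_P^{\pi(i)}[r+w(i')]\ge w(i)+\rho-\sigma ,$$
and the guard at i is not dismissed. Hence f\* is never deleted.

Each completed round deletes at least a 1/N fraction of C. There are therefore at most 1 + N² ln(1 + H/σ) rounds. Within a round, each guard's debt is at most B + 2H, and the terms $w(s_t)-w(s_{t+1})$ telescope. So the sum of $\rho-2\sigma-r_t$ over the round is at most N(B + 2H) + H. Summing over the rounds,
$$\sum_t r_t\ge n(\rho-\epsilon/2)-\tilde O(N^3kH^2/\epsilon),$$
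which proves the theorem. □

## 8 Future Work

- **The number of states.** One factor of N counts the states that have guards, one counts the records kept at each, and one counts the bad epochs. We do not know whether the rate 1/ε² is compatible with linear dependence on N outside MDPs.
- **Efficient long-run averages.** Lemma 7 uses the unit decrease in (1), which the long-run problem lacks. A polynomial-time version of Theorem 9 remains open.
- **Exceptional steps.** An envelope must contain every law that occurred. It would be useful to know the best bound when a few steps may be left out.
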